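# COMPRESSED SENSING OFF THE GRID WITHOUT SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In radar, communications and array processing, one often has to reconstruct a sum of $k$ undamped sinusoids with arbitrary real frequencies from a few random samples. Known guarantees with a near-linear number of samples require the frequencies to be separated, or the signal to satisfy a related incoherence condition. We show that no such assumption is needed. Given $k$, draw $O(k\log^6 N)$ integer times uniformly from a window of length $N$. With high probability, one semidefinite program then recovers every sum of $k$ sinusoids exactly. Under noise, its error on the middle half of the window is at most a constant times the noise level. The program minimizes the nuclear norm of a Hankel matrix with a doubly exponential taper. For nonnegative amplitudes, ordinary atomic norm constrained minimization has the same guarantees when its bound equals the total amplitude. Finally, we show that the untapered Hankel program needs, up to logarithms, order $\min\{k^2,N\}$ uniform samples in the worst case.

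***Index Terms*—** Atomic Norm, Compressed Sensing, Moment Problems, Hankel Matrices, Super-Resolution

## 1. INTRODUCTION

A signal with $k$ frequencies on the discrete Fourier grid is determined by $O(k\,\mathrm{polylog}\,N)$ random samples. One set of samples works for all such signals, and recovery is stable to noise [1, 2]. Physical frequencies do not lie on a grid, and atomic norms make it possible to optimize over the whole continuum. Rao, Shah, Wright and Nowak [3] solve the resulting moment problem with a forward-backward greedy algorithm. They observe accurate recovery from few samples, but their theorem bounds only the objective value. This leaves open when a small objective implies that the right signal has been found.

The existing answers restrict the signal. Tang et al. [4] recover a fixed signal from $O(k\log k\log N+\log^2N)$ samples, provided the frequencies are about $4/N$ apart and the phases are random. Poon, Keriven and Peyré [5] obtain stability without random phases, but keep separation. Chen and Chi [6] minimize a Hankel nuclear norm with $O(\mu k\log^4N)$ samples, where the incoherence parameter $\mu$ depends on the frequencies.

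Separation has been removed under other ways of observing the signal:

- Hankel methods succeed with dense random projections in place of samples [7, 8].
- A fully observed signal can be denoised at a near-optimal rate [9].
- Nonnegative amplitudes are determined by consecutive moments, and more generally by Chebyshev systems [10, 11].
- Fourier-sparse interpolation algorithms [12, 13] handle real sampling times and control the error on the whole window. They use specially designed samples, and their bounds grow at least like $k^4$. See [14] for recent improvements.

In this paper, we prove that $O(k\log^6N)$ *uniformly random* integer samples suffice for all signals simultaneously, with no condition on frequencies, phases or dynamic range. Recovery is exact without noise, and stable on the middle half of the window. The sample count is optimal up to logarithms. To our knowledge, this is the first near-linear guarantee for convex recovery from random samples without separation or incoherence, even for nonnegative amplitudes.

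The difficulty is that $k$ close frequencies can imitate a polynomial of degree $k-1$. Such a polynomial can concentrate in a fraction $1/k^2$ of the window at one end, which uniform samples miss. We suppress the ends with a taper, chosen so that clusters of every size are spread out at once.

Three earlier ideas enter the proof. Weighting a nuclear norm to even out leverage scores appears in [15], where the weights depend on the unknown matrix. Leverage scores of Fourier-sparse functions are studied in [13, 16]. The nuclear norm of a truncated Hankel operator is known to control local Fourier $\ell_1$ norms of its symbol [17]. The main new ingredient is a single taper that makes the leverage scores nearly uniform for every set of $k$ frequencies (Lemma 4.3).

## 2. NOTATIONS AND PROBLEM SETUP

Let $n\ge3$, $N=4n+1$ and $\mathcal T=\{-2n,\dots,2n\}$. The signal model is

$$\Sigma_k=\Big\{x\in\mathbb C^{\mathcal T}:\ x_t=\sum_{j=1}^k c_je^{i\omega_jt},\ \ c_j\in\mathbb C,\ \omega_j\in[0,2\pi)\Big\}.$$

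The times $t_1,\dots,t_m$ are independent and uniform on $\mathcal T$. We observe $y_i=x_{t_i}+e_i$, where the noise is arbitrary subject to $\frac1m\sum_i|e_i|^2\le\epsilon^2$. Errors are measured on the samples and on the middle half of the window:

$$\|h\|_S^2=\frac1m\sum_{i=1}^m|h_{t_i}|^2,\qquad \|h\|_{\rm mid}^2=\frac1{2n+1}\sum_{|t|\le n}|h_t|^2 .$$

For a nonnegative measure $\nu$ on $[0,2\pi)$, let $|\nu|$ be its mass and $x^\nu_t=\int e^{i\omega t}d\nu(\omega)$. The atomic norm constrained problem of [3], with conic combinations of sampled sinusoids, is

$$\min_{\nu\ge0}\ f(\nu):=\frac12\sum_{i=1}^m|y_i-x^\nu_{t_i}|^2\quad\text{subject to}\quad|\nu|\le\tau. \tag{1}$$

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

Section 3 describes the recovery program, and Section 4 proves the main inequality. Section 5 applies it to complex and to nonnegative amplitudes, and gives a lower bound. Section 6 lists open questions.

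## 3. ALGORITHM

Given $k$, define

$$K=5k\log n,\qquad d=\frac{n}{8\log K},\qquad V(s)=2K^{-5}\cosh(s/d),\qquad D_s=e^{-V(s)}. \tag{2}$$

The taper $D$ is nearly flat for $|s|\le5n/8$ and decays doubly exponentially beyond that. For $x\in\mathbb C^{\mathcal T}$, set

$$M(x)=\big(D_s\,x_{s+s'}\,D_{s'}\big)_{|s|,|s'|\le n},\qquad Z=\sum_{|s|\le n}D_s^2,\qquad \|x\|_D=\frac{\|M(x)\|_*}{Z}.$$

This is a norm, and each sinusoid $(e^{i\omega t})_t$ has norm one. Also $cn\le Z\le Cn$.

**Algorithm 1** Tapered Hankel recovery

1. **Input:** times $t_i$, data $y_i$, sparsity bound $k$, noise bound $\epsilon$.
2. Form the taper (2).
3. Find $\hat x$ minimizing $\|x'\|_D$ subject to $\frac1m\sum_i|x'_{t_i}-y_i|^2\le\epsilon^2$.
4. **Output:** $\hat x$.

Step 3 is a semidefinite program with matrices of order $O(N)$. The taper depends only on $n$ and $k$. When the data are exact, the frequencies can be read from $\hat x$ by Prony's method. For nonnegative amplitudes one can solve (1) instead, and the taper is then used only in the proof.

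## 4. ANALYSIS

**Theorem 4.1.** *There are absolute constants $C_0,C$ with the following property. Suppose that*

$$C_0\,k\,\log K\,\log^5n\le m\le N. \tag{3}$$

*Then, with probability at least $1-n^{-2}$, the following holds for all $x,x'\in\mathbb C^{\mathcal T}$ and $z\in\Sigma_k$. With $h=x'-x$ and $\Delta=\max\{0,\ \|x'\|_D-\|x\|_D+2\|x-z\|_D\}$,*

$$\|h\|_D\le2\Delta+C\sqrt m\,\|h\|_S,\qquad \|h\|_{\rm mid}\le C\Big(\|h\|_S+\frac{\Delta}{\sqrt k}\Big). \tag{4}$$

Since $\log K\le C\log n$, the lower bound in (3) is $O(k\log^6N)$. We assume (3) throughout this section and choose $C_0$ last. Then $n$ is large, $K\ge5$, and

$$\frac dK\ \ge\ \frac{md}{KN}\ \ge\ \frac{C_0}{200}\log^4n. \tag{5}$$

### 4.1. Properties of the taper

**Definition.** For real $s,u$, let

$$E_s(u)=V(s+u)-V(s)-V'(s)u,\qquad B_s(u)=E_s(u)+E_s(-u)=2V(s)\big(\cosh(u/d)-1\big).$$

The *local length* $\ell(s)>0$ is defined by $B_s(\ell(s))=2$.

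We use four facts.

**(V1)** $V(9n/16)<1$, $\ V(5n/8)\le2$, $\ K\le V(3n/4)\le2K$, $\ V(7n/8)\le2K^2$ and $V(n)\ge K^3$. These follow from $V(\beta n)=K^{8\beta-5}+K^{-8\beta-5}$.

**(V2)** $0\le E_s(u)\le2V(s)u^2/d^2$ for $|u|\le d$. Indeed, $V''=V/d^2$ and $V(s+u)\le e^{|u|/d}V(s)$.

**(V3)** By convexity, $E_s(u)\le2$ for $|u|\le\ell(s)$, and $B_s(u)\ge2|u|/\ell(s)-2$ for all $u$. The function $\ell$ is 1-Lipschitz, since implicit differentiation gives $|\ell'|=(d|V'|/V)\tanh(\ell/2d)\le1$.

**(V4)** If $|s|\le7n/8$, then $d/(2K)\le\ell(s)\le n-|s|$. The first bound follows from $\cosh(\ell/d)\ge1+1/(2K^2)$, and the second from $V(|s|+\ell)\le2V(s)+2\le K^3$. If $|s|\le n/2$, then $\ell(s)\ge n/16$, because $B_s(n/16)<2$.

### 4.2. Leverage scores

Where the taper is steep, it turns sinusoids into damped exponentials. The first lemma shows that a windowed Fourier transform of such a sum is negligible outside a small set of frequencies. Its proof uses the classical device of multiplying short annihilating filters.

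**Lemma 4.2.** *Let $0<r\le1$, let $L\ge1$ be an integer, and put $\delta=\lceil200e^5/r\rceil$. Let $\phi_u$ be the coefficients of*

$$\phi(z)=\big((1+z+\dots+z^{\delta-1})/\delta\big)^L.$$

*Suppose $q_u=\sum_{j=1}^kc_j\zeta_j^u$ with $\zeta_j=e^{-r+i\omega_j}$. Then*

$$\Big|\sum_u\phi_uq_ue^{-i\theta u}\Big|\le e^{-L}\Big(\sum_{u=0}^{2L\delta}|q_u|^2\Big)^{1/2}$$

*for all $\theta$ outside a set of normalized measure at most $2kr(1+\log(\pi/r))/L$.*

*Proof.* Let $\alpha_j\in[0,\pi]$ be the circular distance from $\theta$ to $\omega_j$. Set $b_j=\lceil\pi/\alpha_j\rceil$ if $\alpha_j\ge r$, and $b_j=\lceil1/r\rceil$ otherwise. Then $b_j\le2\pi/\max\{r,\alpha_j\}$. Hence $G=\sum_jb_j$ has mean at most $2k(1+\log(\pi/r))$ over $\theta$. By Markov's inequality, it suffices to treat those $\theta$ with $G\le L/r$. After modulating $q$, we may take $\theta=0$.

*An annihilating filter.* For each $j$ we construct a polynomial $F_j$ of degree at most $b_j$ with

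$$F_j(\zeta_j)=0,\qquad F_j(1)=1,\qquad \|F_j\|_1\le\min\{e,e^{rb_j}\},$$

where $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

If $\alpha_j\ge r$, the points $1,\zeta_j,\dots,\zeta_j^{b_j}$ turn through a total angle at least $\pi$, in steps at most $\pi$. Their convex hull therefore contains $0$, and we take the corresponding convex weights as coefficients. If $\alpha_j<r$, take $F_j=(z^{b_j}-\zeta_j^{b_j})/(1-\zeta_j^{b_j})$. Here $rb_j\ge1$, so $\|F_j\|_1\le(1+e^{-1})/(1-e^{-1})<e$.

Let $F=\prod_jF_j$ and $\rho=r/100$, so that $\rho b_j\le2\pi/100$. For $|z-1|\le\rho$,

$$|F_j(z)-1|\le e\big((1+\rho)^{b_j}-1\big)\le3\rho b_j<1/5.$$

Thus $|F_j(z)|\ge e^{-rb_j}$, and $|1/F|\le e^{rG}$ on this disc. Moreover $|F(z)|\le e^{2rG}$ for $|z|\le1+\rho$.

*An approximate inverse.* Let $Q$ be the Taylor polynomial of $1/F$ at $1$ of degree $L-1$. Then $R=(1-FQ)/(z-1)^L$ is a polynomial of degree less than $G$. Cauchy's estimates give

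$$|Q(z)|\le Le^{rG}(|z-1|/\rho)^L\qquad\text{for }|z-1|\ge\rho.$$

Consequently $|R|\le2Le^{3rG}\rho^{-L}$ on the boundary of the union of the discs $|z|\le1$ and $|z-1|\le\rho$. By the maximum principle, the same bound holds on the unit circle.

Now put

$$\psi=\phi\,(1-FQ)=\delta^{-L}(z^\delta-1)^LR.$$

This polynomial has degree at most $2L\delta$ and agrees with $\phi$ at every $\zeta_j$. Hence $\sum_u\phi_uq_u=\sum_u\psi_uq_u$. On the unit circle,

$$|\psi|\le2Le^{3L}\big(2/(\delta\rho)\big)^L\le2Le^{-2L}\le e^{-L}.$$

Parseval's identity and Cauchy–Schwarz finish the proof. □

**Lemma 4.3.** *For any $\omega_1,\dots,\omega_k$, let $P$ be the orthogonal projector onto the span of the vectors $(D_se^{i\omega_js})_{|s|\le n}$. Then*

$$P_{ss}\le\Lambda:=\frac{Ck\log n}{d}\quad\text{for }|s|\le n,\qquad\quad P_{ss}\le Cn^{-6}\quad\text{for }3n/4\le|s|\le n.$$

*Proof.* Let $p_s=\sum_jc_jz_j^s$ with $z_j=e^{i\omega_j}$, which we may assume distinct. Let $g_s=D_sp_s$, normalized so that $\sum_{|s|\le n}|g_s|^2=1$. Since $P_{ss}$ is the supremum of $|g_s|^2$ over such $g$, we bound $|g_s|$. By reflection, assume $s\ge0$.

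*Case 1: $s\ge3n/4$.* Write the interpolant of $z^s$ at $z_1,\dots,z_k$ in Newton's form. The divided difference of order $j$ has modulus at most $\binom sj$. The $j$-th Newton basis polynomial has coefficient norm at most $2^j$. Therefore

$$|p_s|\le(2n)^k\max_{0\le u<k}|p_u|\le e^2(2n)^k,$$

where we used $k\le n/8$ and (V1). Since $D_s\le e^{-K}=n^{-5k}$, we get $|g_s|\le e^2n^{-3}$.

For $s<3n/4$, put $v=V(s)$, $r=V'(s)$ and $q_u=D_se^{-ru}p_{s+u}$. Then $q$ is a sum of $k$ exponentials with damping $r$, and $q_0=g_s$. By (V2),

$$|q_u|\le e^{2vu^2/d^2}|g_{s+u}|\qquad(|u|\le d). \tag{6}$$

Set $C_1=201e^5$ and $\gamma=1/(256C_1^2)$.

*Case 2: $s<3n/4$ and $\gamma v\le4\log n$.* We use the averaging argument of [13, 16]. Let $w=\lfloor d\sqrt{\gamma/(4\log n)}\rfloor$, which is at least $1$ by (5). Restrict the span of the $k$ damped exponentials to $\{0,\dots,w-1\}$. Its projector has trace at most $k$, so some diagonal entry is at most $k/w$. The span is shift invariant, so we may move that position to $0$. This gives

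$$|q_0|^2\le\frac kw\sum_{|u|<w}|q_u|^2\le\frac{e^4k}{w}\le\Lambda.$$

*Case 3: $s<3n/4$ and $\gamma v>4\log n$.* Here $v>2$, so $s>5n/8$, and $v/(2d)\le r\le v/d\le2K/d\le1$. Choose an even integer $L\in[\gamma v,2\gamma v]$, and take $\delta,\phi$ from Lemma 4.2. Since $\delta\le C_1/r\le2C_1d/v$, we have

$$2L\delta\le d,\qquad \frac{2v(2L\delta)^2}{d^2}\le\frac L2,\qquad \sigma^2:=L\delta^2\le\frac{d^2}{32v}. \tag{7}$$

Recenter $\phi$ at $0$, and let $\widehat q(\theta)=\sum_u\phi_uq_ue^{-i\theta u}$. Apply Lemma 4.2 to the corresponding shift of $q$. By (6) and (7),

$$|\widehat q(\theta)|\le e^{-L/2}\le n^{-2}$$

outside a set of normalized measure $\beta\le Ck\log n/d$. Here we used $r\ge1/n$ and $r/L\le1/(\gamma d)$.

The sequence $\phi$ is the law of a centered sum $X$ of $L$ independent uniform variables. It is symmetric and unimodal. Hoeffding's inequality gives $\Pr(X\ge u)\le e^{-2u^2/\sigma^2}$ for $u\ge0$, and hence

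$$\phi_0\ge\frac{1-2e^{-2}}{2\sigma+1}\ge\frac1{5\sigma}.$$

For $|u|\ge\sigma$, unimodality gives $\phi_u\le(2/|u|)\Pr(X\ge|u|/2)$. For $|u|\le\sigma$ it gives $\phi_u\le\phi_0$. In both ranges,

$$\phi_u\le10\phi_0e^{-u^2/(2\sigma^2)}.$$

Together with (6) and (7), this shows that $\sum_u|\phi_uq_u|^2\le100\phi_0^2$.

Finally, $\phi_0q_0$ is the mean of $\widehat q$. On the exceptional set we use Cauchy–Schwarz and Parseval, and off it we use the pointwise bound. We obtain $\phi_0|q_0|\le10\phi_0\sqrt\beta+n^{-2}$. Thus $|g_s|\le10\sqrt\beta+5/n\le\sqrt\Lambda$. □

### 4.3. Sampling on short windows

We use the restricted isometry property of sampled Fourier matrices [2], in the following form [18, Theorem 12.32]. Let $l,m'\le5n$, and draw $m'$ rows independently and uniformly from the matrix $(e^{2\pi ijt/l})_{0\le t,j<l}$. Divide by $\sqrt{m'}$ to obtain $\Phi$. If $1\le\kappa\le l$ and $m'\ge C\kappa\log^4n$, then with probability at least $1-n^{-4}$,

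$$\tfrac12\|\alpha\|_2^2\le\|\Phi\alpha\|_2^2\le\tfrac32\|\alpha\|_2^2\quad\text{for all $\kappa$-sparse }\alpha.$$

On this event, every vector $\alpha$ satisfies

$$\|\alpha\|_2\le C\big(\|\Phi\alpha\|_2+\|\alpha\|_1/\sqrt\kappa\big). \tag{8}$$

To see this, split $\alpha$ into blocks of size $\kappa$ in decreasing order of modulus. The Euclidean norms of all blocks after the first sum to at most $\|\alpha\|_1/\sqrt\kappa$.

For each integer $a$ with $|a|\le7n/8$, define $\ell_a=\lfloor\ell(a)/4\rfloor$ and the integer intervals

$$W_a=\{s:|s-a|\le\ell_a\},\qquad J_a=\{t:|t-2a|\le\ell_a\},\qquad I_a=\{t:|t-2a|\le2\ell_a\}.$$

By (V4) and (5), $\ell_a\ge\max\{1,\ell(a)/8\}$ and $W_a\subset[-n,n]$. For $h\in\mathbb C^{\mathcal T}$, write

$$\tilde h_t=e^{-2V(t/2)}h_t,\qquad \eta_a^2=\sum_{i:\,t_i\in I_a}|h_{t_i}|^2.$$

Let $M[a]$ be the $W_a\times W_a$ submatrix of $M(h)$.

**Lemma 4.4.** *With probability at least $1-n^{-2}$, for all such $a$ and all $h$,*

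$$\ell_a\|\tilde h\|_{\ell_2(J_a)}\le C\sqrt{N/m}\,\big(\ell_a\eta_a+\log^2n\,\|M[a]\|_*\big). \tag{9}$$

*Proof.* Let $l=|I_a|=4\ell_a+1$. The expected number of samples in $I_a$ is $ml/N$, which is at least $cC_0\log^4n$ by (V4) and (5). Chernoff's bound shows that at least half this number occur, with probability at least $1-n^{-4}$. Conditionally on their number, these samples are independent and uniform on $I_a$. Hence (8) applies with $\kappa=\lfloor cml/(N\log^4n)\rfloor\ge1$.

By a union bound over $a$, with probability at least $1-n^{-2}$, every sequence $\xi_t=\sum_{j=0}^{l-1}\alpha_je^{2\pi ijt/l}$ on every $I_a$ satisfies

$$\|\xi\|_2\le C\sqrt{N/m}\,\Big(\Big(\sum_{i:\,t_i\in I_a}|\xi_{t_i}|^2\Big)^{1/2}+\log^2n\,\|\alpha\|_1\Big). \tag{10}$$

For $t\in I_a$, set $p_t=h_te^{-2V(a)-V'(a)(t-2a)}$. Let $H=(p_{s+s'})_{s,s'\in W_a}$. By (V3), $H$ is obtained from $M[a]$ by scaling rows and columns by factors in $[1,e^2]$. Therefore $\|H\|_*\le e^4\|M[a]\|_*$. Likewise $|\tilde h_t|\le|p_t|\le e^4|\tilde h_t|\le e^4|h_t|$.

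Let $\xi_t=(2\ell_a+1-|t-2a|)\,p_t$ be the antidiagonal sums of $H$. Write a singular value decomposition $H=\sum_j\lambda_ju_jv_j^T$. Then $\xi=\sum_j\lambda_j\,u_j*v_j$. By Parseval and Cauchy–Schwarz, the Fourier coefficients of each $u_j*v_j$ have $\ell_1$ norm at most one. Hence $\|\alpha\|_1\le\|H\|_*$.

The factor $2\ell_a+1-|t-2a|$ is at least $\ell_a$ on $J_a$ and at most $3\ell_a$ on $I_a$. So (10) gives (9). □

### 4.4. Proof of Theorem 4.1

Work on the event of Lemma 4.4. Let $M=M(h)$, and let $P$ be the projector of Lemma 4.3 for the frequencies of $z$.

*Step 1: a covering.* The intervals $J_a$ cover $\{|t|\le7n/4\}$. Choose a minimal subcover; from now on, $a$ ranges over it. Each integer lies in at most two of its intervals, so $\sum_a\ell_a\le Cn$.

If a real $s$ satisfies $|s-a|\le\ell_a$, then $\ell_a$ is comparable to $\ell(s)$ by (V3). The interval $J_a$ then lies within distance $C\ell(s)$ of $2s$. Only boundedly many $a$ can have this property. Thus the $W_a$ have bounded overlap, and so do the $I_a$. It follows that

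$$\sum_a\eta_a^2\le Cm\|h\|_S^2,\qquad \sum_a\|M[a]\|_*\le C\|M\|_*. \tag{11}$$

The second inequality holds for rank-one matrices by Cauchy–Schwarz, and then in general by the singular value decomposition.

*Step 2: the projection of $M$ is small.* Assign each $t$ with $|t|\le7n/4$ to one interval $J_a$ containing it. This splits the antidiagonals of $M$, and gives

$$M=\sum_aM_a+M_{\rm edge},$$

where $M_{\rm edge}$ contains the antidiagonals with $|t|>7n/4$.

For $t\in J_a$ we have $|t/2-a|\le\ell(a)/8$, so $\ell(t/2)\le9\ell(a)/8$. By (V3),

$$|M_{s,t-s}|=|\tilde h_t|\,e^{-B_{t/2}(s-t/2)}\le e^3|\tilde h_t|\,e^{-3|s-a|/(2\ell(a))}.$$

Let $\Gamma$ be the diagonal matrix with entries $e^{-|s-a|/\ell(a)}$. Lemma 4.3 gives $\|P\Gamma\|_F^2\le C\Lambda\ell_a$. The preceding display gives $\|\Gamma^{-1}M_a\|_F^2\le C\ell_a\|\tilde h\|_{\ell_2(J_a)}^2$. Hence

$$\|PM_a\|_*\le\|P\Gamma\|_F\|\Gamma^{-1}M_a\|_F\le C\sqrt\Lambda\,\ell_a\|\tilde h\|_{\ell_2(J_a)}.$$

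The matrix $M_{\rm edge}$ is supported on rows with $|s|>3n/4$. The second part of Lemma 4.3 therefore gives $\|PM_{\rm edge}\|_*\le Cn^{-5/2}\|M\|_F$.

Sum these bounds and apply (9), (11) and Cauchy–Schwarz. We get

$$\|PM\|_*\le C\sqrt{\Lambda N/m}\,\big(n\sqrt m\,\|h\|_S+\log^2n\,\|M\|_*\big)+Cn^{-5/2}\|M\|_*.$$

By (3), $\Lambda N/m\le C/(C_0\log^4n)$. For $C_0$ large enough, therefore,

$$\|PM\|_*\le\frac16\|M\|_*+\frac{n\sqrt m}{\log^2n}\|h\|_S. \tag{12}$$

*Step 3: the null space argument.* Put $X=M(z)$ and $P_\perp=I-P$. Then $X=PXP^T$, and $P^T$ is also an orthogonal projector. The nuclear norm dominates the sum of the nuclear norms of complementary diagonal blocks, so

$$\|X+M\|_*\ge\|X\|_*-\|PMP^T\|_*+\|P_\perp MP_\perp^T\|_*.$$

Since $M^T=M$, we have $\|MP^T\|_*=\|PM\|_*$. Thus $\|P_\perp MP_\perp^T\|_*\ge\|M\|_*-2\|PM\|_*$, and

$$\|X+M\|_*-\|X\|_*\ge\|M\|_*-3\|PM\|_*.$$

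By the triangle inequality, the left side is at most $Z\Delta$. Combining this with (12) yields

$$\|M\|_*\le2Z\Delta+\frac{6n\sqrt m}{\log^2n}\|h\|_S. \tag{13}$$

Dividing by $Z$ proves the first inequality in (4).

*Step 4: the middle half.* For $|t|\le n$ we have $|h_t|\le e^2|\tilde h_t|$. Every $J_a$ that meets this range has $\ell_a\ge cn$, by (V3) and (V4). Therefore (9) and (11) give

$$\|h\|_{\rm mid}\le C\Big(\|h\|_S+\frac{\log^2n}{n\sqrt m}\|M\|_*\Big).$$

Insert (13) and use $m\ge k\log^4n$. This proves the second inequality in (4). □

## 5. APPLICATIONS AND RESULTS

Sections 5.1 and 5.2 assume (3), and their conclusions hold on the event of Theorem 4.1.

### 5.1. Sparse Spectral Recovery

**Corollary 5.1.** *If $x\in\Sigma_k$ and $\epsilon=0$, then $x$ is the unique solution of Algorithm 1. For every $x\in\mathbb C^{\mathcal T}$ and $\epsilon\ge0$, each solution $\hat x$ satisfies*

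$$\|\hat x-x\|_{\rm mid}\le C\Big(\epsilon+\frac1{\sqrt k}\inf_{z\in\Sigma_k}\|x-z\|_D\Big).$$

*Proof.* The true signal is feasible, so $\|\hat x\|_D\le\|x\|_D$ and $\|\hat x-x\|_S\le2\epsilon$. Apply (4). In the exact case, take $z=x$ to get $\|\hat x-x\|_D=0$. □

If $x$ is a sum of more than $k$ sinusoids, the infimum is at most the sum of the moduli of all but the $k$ largest amplitudes. The bound thus has the same form as the on-grid bound of [1].

### 5.2. Moment Problems with Nonnegative Amplitudes

**Corollary 5.2.** *Let $x=x^\mu$, where $\mu\ge0$ has at most $k$ atoms.*

*(a) The measure $\mu$ is the only nonnegative measure of mass at most $|\mu|$ that matches $x$ at the sampling times. In particular, it is the unique solution of (1) when $\epsilon=0$ and $\tau=|\mu|$.*

*(b) Let $\tau\ge|\mu|$, and let $f^\star$ be the optimal value of (1). Every feasible $\nu$ satisfies*

$$\|x^\nu-x\|_{\rm mid}^2\le C\Big(\epsilon^2+\frac{f(\nu)-f^\star}{m}+\frac{(\tau-|\mu|)^2}{k}\Big).$$

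*Proof.* Reverse the order of the columns of $M(x^\nu)$. Since $D$ is even, the result is positive semidefinite, with trace $Z|\nu|$. Hence $\|x^\nu\|_D=|\nu|$ for every $\nu\ge0$. We apply (4) with $z=x$ and $x'=x^\nu$.

In (a), this gives $x^\nu=x^\mu$ on all of $\mathcal T$. The trigonometric polynomial $\prod_j|e^{i\omega}-e^{i\omega_j}|^2$ then has integral zero under $\nu$. So $\nu$ is supported on the atoms of $\mu$, and the Vandermonde equations give $\nu=\mu$.

In (b), we have $\Delta\le\tau-|\mu|$. Also $\|x^\nu-x\|_S\le\epsilon+\sqrt{2f(\nu)/m}$, and $f^\star\le m\epsilon^2/2$. □

The iterates of the forward-backward algorithm of [3] are feasible for (1). With exact atom selection, its $O(1/T)$ bound on the objective after $T$ iterations therefore becomes a bound on the mean squared reconstruction error. This holds on the middle half of the window, up to the other two terms in (b), however close the frequencies are.

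The corollary also holds for times drawn uniformly from $\{1,\dots,2n\}$, with probability at least $1-3n^{-2}$. Indeed, $x^\nu_{-t}=\overline{x^\nu_t}$, so we may attach random signs to the times. This gives our sampling model conditioned on no time being zero, an event of probability at least $1/3$.

### 5.3. Limits of Uniform Sampling

The next result is a simple instance of the instability of polynomial approximation from evenly spread points [19].

**Proposition 5.3.** *Let $m\le N/2$ and $A=\exp\big((k-1)/(2\sqrt m)\big)$. There is a fixed $x\in\Sigma_k$ with $|x_{2n}|\ge A/4$ such that, with probability at least $1/2$, $|x_t|\le2$ for all $t\le\max_it_i$.*

*Proof.* Let $b=\lfloor N/(2m)\rfloor\ge N/(4m)$. With probability at least $1/2$, none of the last $b$ times is sampled. Rescale the Chebyshev polynomial of degree $k-1$ from $[-1,1]$ to $[-2n,2n-b]$. The point $2n$ corresponds to an argument at least $1+1/(2m)$, so the value there is at least

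$$\tfrac12(1+m^{-1/2})^{k-1}\ge A/2.$$

Every polynomial of degree less than $k$ is a limit of elements of $\Sigma_k$, because $(e^{i\eta t}-1)/(i\eta)\to t$ as $\eta\to0$. A close enough approximation gives $x$. □

This has two consequences.

**Stability on the whole window fails.** At noise level $2$, the signal $x$ cannot be distinguished from zero. Any method therefore amplifies noise by at least $A/(16\sqrt N)$ in root mean square over the whole window. When $m=O(k\log^6N)$ and $k$ is a power of $N$, this factor is superpolynomial.

**A steep taper is needed.** Suppose a norm lies between $c_1\|\cdot\|_2$ and $c_2\|\cdot\|_2$, and that minimizing it recovers $x$. Setting the entries after the last sample to zero gives a feasible competitor, so $c_2/c_1\ge A/(8\sqrt N)$. The untapered Hankel nuclear norm has $c_2/c_1\le N$. It therefore fails on $x$ with probability at least $1/2$ whenever $k\ge2$ and $m\le\min\{N/2,\ ck^2/\log^2N\}$.

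## 6. CONCLUSIONS AND FURTHER RESEARCH

We have shown that $O(k\log^6N)$ uniformly random integer samples allow exact convex recovery of every sum of $k$ undamped sinusoids. Recovery is stable on the middle half of the window, and no separation is required. For nonnegative amplitudes, the guarantee applies to the atomic norm problem solved by forward-backward greedy methods.

The stability bound concerns the signal, not the individual frequencies, which can be arbitrarily sensitive to noise when they are close. Our proof does not cover real sampling times or multidimensional frequencies, and both extensions would be useful. We have not optimized the constants or the power of the logarithm, and we report no numerical experiments. Since the taper spans a very large dynamic range, a numerically stable implementation for complex amplitudes also remains to be developed.
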